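# Functional Scaling Laws Beyond Least Squares: Power Decay Is Optimal for Logistic and Quantile Regression with Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional scaling law (FSL) expresses the final risk of stochastic gradient descent (SGD) as a signal term plus a noise term. For least squares with capacity exponent $\beta$, it singles out the power-decay schedule $(1-k/N)^{2\beta-1}$. We prove an FSL with exact leading constants for nonlinear SGD dynamics. The setting is unregularized one-pass SGD with a periodic Sobolev kernel, such as a Matérn kernel, and a source exponent $0<s<2$. The loss is convex and Lipschitz, with a conditional risk that is smooth and curved at the target. Logistic, quantile and Huber regression are examples. The law holds uniformly over deterministic schedules with peak at most $(\log N)^{-4}$. For $1-1/\beta<s<2$, it shows that the last iterate with power decay attains the minimax rate without logarithmic factors. Under a sharp source condition and mild further regularity, the exponent $2\beta-1$ is optimal among these schedules, including the constant. The proof uses the behavior of Sobolev spaces under pointwise multiplication, and some such structure is necessary. Under source and capacity conditions alone, we determine the best worst-case exponent for $s\le1$ and show that no schedule is minimax optimal when $s<2-2/\beta$.

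## 1 Introduction

Two theories currently guide the choice of a learning-rate schedule (LRS). Worst-case convex analysis applies to many losses and recommends linear decay (Defazio et al., 2023; Schaipp et al., 2025), but it ignores the spectrum of the data. The functional scaling law of Li et al. (2025) uses the spectrum. From it, Li et al. (2026) derived that the best schedule on easy tasks is a power decay with exponent $2\beta-1$. They also proved that power decay makes the last iterate minimax optimal in kernel regression. Wen et al. (2026) later established optimality of this shape at the level of the leading constant.

These spectral results concern least squares, where the drift is linear and acts on each eigendirection separately. With other losses, fluctuations in fast directions exert a force on slow directions. This force need not average to zero, and a short cooldown cannot undo its effect. It is therefore unclear whether the FSL, its optimal schedule, or even its convergence rate should survive. The guarantees we know for plain kernel SGD with a fixed general loss do not use the capacity exponent. For a target in the reproducing kernel Hilbert space (RKHS) and noisy labels, they are of order $N^{-1/2}$ at best.

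We show that all three survive for Sobolev kernels on the torus. Our contributions are the following.

**An exact FSL for non-quadratic losses.** Under the assumptions of Section 2, the expected excess risk equals the risk of gradient flow plus a noise sum, up to lower-order terms (Theorem 3.1). The schedule may have any shape, provided its peak is at most $(\log N)^{-4}$. Training starts from zero, and the sample loss may be non-differentiable.

**Minimax rates and optimal schedules.** For $1-1/\beta<s<2$, power decay gives the rate $N^{-s\beta/(s\beta+1)}$ at the last iterate (Theorem 4.1). No averaging, projection or penalty is used. If the source condition is sharp, the coefficients are continuous and the kernel's Fourier coefficients follow an asymptotic power law, then the decay exponent $2\beta-1$ attains the optimal constant (Theorem 4.2).

**The spectrum alone is not enough.** For arbitrary bounded kernels and $s\le 1$, the best worst-case exponent is $\min\{\frac{s\beta}{s\beta+1},\frac{2s}{s+2}\}$ (Theorem 5.1). Beyond least squares, source and capacity bounds therefore do not suffice to guarantee the least-squares rate.

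## 2 Preliminaries

**Notation.** Constants in $\lesssim$ and $\asymp$ depend only on the constants in the assumptions and on any fixed decay exponent. The symbol $o_N(1)$ denotes a quantity that tends to zero uniformly over the schedules and problems considered. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The Sobolev and Hölder spaces on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ are $H^r$ and $C^r$.

### 2.1 Kernel SGD with a Convex Loss

**Assumption 2.1 (Sobolev kernel).** The input $x\in\mathbb T^d$ has a density $p\asymp1$. For some real $m>d/2$, the kernel is
$$K(x,x')=\sum_{\omega\in\mathbb Z^d}\sigma(\omega)^{-1}e^{2\pi i\omega\cdot(x-x')},$$
where $\sigma$ is even and $\sigma(\omega)\asymp\langle\omega\rangle^{2m}$. For $l\le d$, the $l$-th finite difference of $\sigma$ along any coordinate is $O(\langle\omega\rangle^{2m-l})$.

Periodic Matérn kernels of every smoothness satisfy this assumption. The RKHS $\mathcal H$ is norm-equivalent to $H^m$. We set
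$$\beta=2m/d,\qquad \nu=m-d/2 .$$

Let $\ell(u,y)$ be convex and uniformly Lipschitz in $u$, with a fixed measurable subgradient $\ell'$. Given i.i.d. samples, SGD runs
$$f_{k+1}=f_k-\eta_k\,\ell'(f_k(x_k),y_k)\,K_{x_k},\qquad f_0=0,\qquad K_x=K(x,\cdot). \tag{1}$$
For a target $f^*$, define
$$\psi(x,u)=\mathbb E[\ell'(f^*(x)+u,y)\mid x],\qquad v(x,u)=\mathbb E[\ell'(f^*(x)+u,y)^2\mid x],$$
and $\Psi(x,u)=\int_0^u\psi(x,u')\,du'$. The excess risk is $\mathcal E(f)=\mathbb E\,\Psi(x,f(x)-f^*(x))$.

**Assumption 2.2 (Regular conditional risk).**

1. We have $\psi(x,0)=0$, and $\psi(x,\cdot)$ is Lipschitz uniformly in $x$. The curvature $a(x)=\partial_u\psi(x,0)$ and the noise level $v(x,0)$ are bounded below by a positive constant.
2. Let $F(x,u)=\psi(x,u)/a(x)-u$. For some $\delta>0$ and $\nu'>\nu$, the map $u\mapsto F(\cdot,u)$ is $C^\infty$ from $[-\delta,\delta]$ to $C^{\nu'}$.

**Examples.**

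- **Logistic regression** with $\mathbb P(y=1\mid x)=1/(1+e^{-f^*(x)})$ and $f^*\in C^{\nu'}$.
- **Quantile regression** with $y=f^*(x)+\varsigma(x)\epsilon$, where $\varsigma\in C^{\nu'}$ is positive. The independent noise $\epsilon$ has the relevant quantile at $0$ and a smooth bounded density that is positive there.
- **Huber regression** with independent additive noise that has a smooth, positive, symmetric density.

The last two examples require no moments of the noise.

**Assumption 2.3 (Source condition).** For some $s\in(0,2)$,
$$\sum_{\langle\omega\rangle\ge W}|\widehat{f^*}(\omega)|^2\lesssim W^{-2sm}\qquad\text{for all }W\ge1 .$$
If $s=1$, we also require $\|f^*\|_{\mathcal H}\lesssim1$. We call the condition *sharp* if $s\ne1$, $\|f^*\|_\infty\lesssim1$, and the display holds with $\asymp$.

### 2.2 Signal Learning and Noise Forgetting

Let $t_k=\sum_{i<k}\eta_i$ be the intrinsic time and $T=t_N$. A schedule is **admissible** if it is deterministic and $0\le\eta_k\le(\log N)^{-4}$.

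Put $\rho=ap$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\rho\,dx)$. The Hessian of the risk at the target is
$$Ag=\int K_x\,g(x)\rho(x)\,dx .$$
Let $\bar f_t$ be the gradient flow of $\mathcal E$ in $\mathcal H$ with $\bar f_0=0$, and put $\bar e_t=\bar f_t-f^*$. The **signal term** and the **forgetting kernel** are
$$S(t)=\mathcal E(\bar f_t),\qquad \mathcal K_t(u)=\frac12\int v(x,\bar e_t(x))\,\|e^{-uA}K_x\|^2\,p(x)\,dx .$$
Thus $\mathcal K_t(u)$ measures how much of the noise injected at time $t$ remains after a further time $u$. Define $\mathcal K(u)$ in the same way with $v(x,0)$. The noise term is
$$V[\eta]=\sum_{k<N}\eta_k^2\,\mathcal K_{t_k}(T-t_k).$$

## 3 The Functional Scaling Law

**Theorem 3.1 (Exact FSL).** *Under Assumptions 2.1–2.3, every admissible schedule satisfies*
$$\big|\mathbb E\,\mathcal E(f_N)-S(T)-V[\eta]\big|\le o_N(1)\,\big((1+T)^{-s}+V[\eta]\big). \tag{2}$$
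*Moreover, for all $t,u\ge0$,*
$$S(t)\lesssim(1+t)^{-s},\qquad \mathcal K_t(u)\asymp\mathcal K(u)\asymp(1+u)^{-(2-1/\beta)},\qquad \Big|\frac{\mathcal K_t(u)}{\mathcal K(u)}-1\Big|\lesssim(1+t)^{-s/2}. \tag{3}$$
*If the source condition is sharp, then $S(t)\asymp(1+t)^{-s}$, and hence*
$$\mathbb E\,\mathcal E(f_N)=(1+o_N(1))\,\big(S(T)+V[\eta]\big).$$

The proof is in Appendix C. Two observations explain the result.

- **The nonlinear force is not small enough to ignore.** At learning rate $\eta$, predictions fluctuate by about $\sqrt\eta$, which creates a nonlinear force of size $\eta$. Bounding only its size gives a risk contribution $\eta^2$. This can exceed the noise term, of order $\eta T^{-(1-1/\beta)}$, by a power of $N$.
- **The force lies mostly in directions that are quickly forgotten.** Slow directions are high frequencies. A smooth function of the fluctuation field is as regular as the field itself. The high-frequency part of the force is therefore smaller than that of the fluctuations, by roughly a factor $\sqrt\eta$.

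## 4 Optimal Learning-Rate Schedules

**Theorem 4.1 (Minimax rate of the last iterate).** *Suppose Assumptions 2.1–2.3 hold, and let $\eta_k=\eta_0(1-k/N)^\gamma$ with $\gamma>\beta-1$.*

- ***Easy tasks*** *($1-1/\beta<s<2$). If $\eta_0\asymp N^{-\frac{1+s\beta-\beta}{1+s\beta}}$, then*
$$\mathbb E\,\mathcal E(f_N)\lesssim N^{-\frac{s\beta}{s\beta+1}} .$$
- ***Hard and boundary tasks*** *($s\le1-1/\beta$). If $\eta_0=(\log N)^{-4}$, then $\mathbb E\,\mathcal E(f_N)\lesssim N^{-s}(\log N)^{4s}$.*

For a target of smoothness $r=sm$, the first rate is $N^{-2r/(2r+d)}$. This is the classical minimax rate for logistic regression and for regression with Gaussian noise (Stone, 1982; Tsybakov, 2009). Appendix D.1 explains why that lower bound applies to our excess risk.

**Theorem 4.2 (Optimal schedule).** *Suppose Assumptions 2.1–2.3 hold with a sharp source condition and $s>1-1/\beta$. Let $\Lambda(T)=\int_0^T\sqrt{\mathcal K(u)}\,du$. Then*
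$$\inf_{\eta\ \mathrm{admissible}}\mathbb E\,\mathcal E(f_N)=(1+o_N(1))\min_{T\ge0}\Big\{S(T)+\frac{\Lambda(T)^2}{N}\Big\}. \tag{4}$$
*Now fix a problem for which, in addition, $p$, $a$ and $v(\cdot,0)$ are continuous and $\sigma(\omega)/|\omega|^{2m}$ converges as $|\omega|\to\infty$. Then*
$$\eta_k=\eta_0(1-k/N)^{2\beta-1},$$
*with a suitable $\eta_0\asymp N^{-\frac{1+s\beta-\beta}{1+s\beta}}$, attains the infimum in (4) up to a factor tending to one.*

The loss, the input density and the noise law thus affect the best peak learning rate, while the same shape $(1-k/N)^{4m/d-1}$ is optimal for all of them.

*Remark 4.3 (Capacity saturation).* The saturation found by Li et al. (2026) also persists. Assume a sharp source condition with $s>1-1/\beta$, and use power decay with $0<\gamma<\beta-1$. When $T\ge2$, the final unit of intrinsic time contains $\asymp NT^{-1/(\gamma+1)}$ steps, so Cauchy–Schwarz gives $V\gtrsim T^{1/(\gamma+1)}/N$. Every admissible peak then gives risk $\gtrsim N^{-\frac{s(\gamma+1)}{s(\gamma+1)+1}}$. In particular, linear decay loses a power of $N$ when $m>d$.

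## 5 General Kernels

We now ask what remains true if only spectral information is available. Consider a bounded kernel on any input space, with eigenpairs $(\mu_j,g_j)$ in $L^2$ of the input distribution. Assume
$$\mu_j\lesssim j^{-\beta}\ \ (\beta>1),\qquad f^*=\sum_jc_j\mu_j^{s/2}g_j,\qquad\sum_jc_j^2\le1 .$$
Keep the convex Lipschitz loss, and impose Assumption 2.2 with $C^{\nu'}$ replaced by $L^\infty$.

**Theorem 5.1 (Rates under spectral conditions alone).**

1. *Let $0<s\le1$. Power decay with $\gamma>\beta-1$ and $T=\min\{N^{\beta/(1+s\beta)},N^{2/(s+2)}\}$ satisfies*
$$\mathbb E\,\mathcal E(f_N)\lesssim N^{-\frac{s\beta}{s\beta+1}}+N^{-\frac{2s}{s+2}}(\log N)^5 .$$
2. *Let $s>0$. For every $N$ and every deterministic nonnegative schedule, with no bound on its peak, some median regression problem in this class has*
$$\mathbb E\,\mathcal E(f_N)\gtrsim N^{-\frac{2s}{s+2}} .$$
*The constants of this problem do not depend on $N$ or on the schedule.*

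The proof is in Appendix E. For $2-2/\beta<s\le1$, power decay attains the minimax rate with every such kernel. For $1-1/\beta<s<2-2/\beta$, it attains that rate in the setting of Section 2, whereas no schedule does so over the larger spectral class.

## 6 Conclusion

For periodic Sobolev kernels and regular convex Lipschitz losses, SGD obeys a two-term functional scaling law with exact leading constants. On easy tasks with $s<2$, this gives minimax last-iterate rates. Under the conditions of Theorem 4.2, it also gives the same optimal decay exponent as for least squares.

We have not treated learning rates of constant order. Consequently, we do not prove that warmup–stable–decay is optimal on hard tasks, and our rate there carries a logarithmic factor. Source exponents $s\ge2$ and domains with boundary also remain outside Theorem 3.1.

# Appendix

## A Related Work

**Optimal schedules for least squares.** The signal–forgetting decomposition is due to Li et al. (2025). Li et al. (2026) and Bordelon and Mori (2026) obtained the exponent $2\beta-1$. Our minimization of the noise term in Appendix D uses the Cauchy–Schwarz argument of Li et al. (2026). Wen et al. (2026) and Colomban et al. (2026) give sharp asymptotics for schedules in least-squares models. Dieuleveut and Bach (2016) obtained minimax rates for least squares with averaging.

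**Kernel learning with general losses.** Ying and Zhou (2017) and Lei et al. (2018) give capacity-independent guarantees for unregularized SGD. Faster rates are known for other procedures. Marteau-Ferey et al. (2019) study regularized empirical risk minimization. Bai et al. (2025) restrict the SGD updates to growing finite-dimensional spaces. Guo et al. (2024) let the scale of a robust loss grow, so that it approaches the square loss. Here the loss is fixed and the recursion is exactly (1).

**Nonlinear SGD dynamics.** Linearization near the optimum is classical in fixed dimension (Polyak and Juditsky, 1992). Collins-Woodfin et al. (2024) treat generalized linear models with Gaussian inputs in a proportional limit. The noise-induced drift behind Theorem 5.1(2) is a known effect (Dieuleveut et al., 2020; Blanc et al., 2020).

**Techniques.** Subtracting a noise-driven process and treating the remainder pathwise follows Da Prato and Debussche (2003). Our passage from averaged risk to final risk adapts Shamir and Zhang (2013). The commutator argument in Lemma C.3 is in the spirit of Jaffard (1990).

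## B Proof Sketch of Theorem 3.1

**Step 1: Splitting the error.** Write $f_k-f^*=r_k+z_k$. The process $z$ starts at zero error, follows the nonlinear drift, and receives the same martingale noise as SGD. The recursion for $r$ then contains no martingale term.

**Step 2: Linearizing the noise.** We show that $z$ is uniformly small. At each step we measure it in a norm that discounts the frequencies that the remaining training time can erase. The nonlinearity is small in this norm, so $z_N$ agrees with its linearization to leading order.

**Step 3: Following the signal.** The process $r$ is a gradient flow with a small relative perturbation. Convexity controls it even far from the target.

## C Proof of Theorem 3.1

### C.1 Setup

Take $N$ large and put
$$L=\log N,\qquad\bar\eta=L^{-4},\qquad\varepsilon=L^{-3/2},\qquad\kappa(u)=(1+u)^{-(2-1/\beta)} .$$
Note that $\varepsilon L\to0$ and $T\le N$. Let $\Phi=\psi/a=u+F$. We suppress the argument $x$, so that $\Phi(g)$ is the function $x\mapsto\Phi(x,g(x))$. Let $R(g)=\mathcal E(f^*+g)$. Since $\langle Ag,h\rangle_{\mathcal H}=\langle g,h\rangle$, the $\mathcal H$-gradient of $R$ is $A\Phi(g)$.

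Write $[u]=\min(|u|,1)$ and $\chi(u)=\min(u^2,|u|)$. For all real $u,r,r'$ and $|z|\le\delta/2$, uniformly in $x$,
$$\Psi(u)\asymp\chi(u),\qquad|\Phi(u)|\lesssim[u],\qquad|F(u)|\lesssim u^2, \tag{5}$$
$$|\Phi(r+z)-\Phi(r)-\Phi(z)|\lesssim|z|\,[r], \tag{6}$$
$$|\Psi(r+z)-\Psi(r)-\psi(r)z-\tfrac12az^2|\lesssim z^2(|z|+[r]), \tag{7}$$
$$|\psi(r)-\psi(r')|^2\lesssim\Psi(r)-\Psi(r')-\psi(r')(r-r'), \tag{8}$$
$$|v(r)-v(r')|\lesssim|\psi(r)-\psi(r')|,\qquad v(r)\asymp1. \tag{9}$$
Estimates (5)–(7) follow from Taylor's theorem near zero, and elsewhere from the monotonicity, boundedness and Lipschitz continuity of $\psi$. Estimate (8) holds for every convex function with Lipschitz derivative. For (9), monotonicity of $\ell'$ gives
$$\mathbb E\big[|\ell'(f^*+r,y)-\ell'(f^*+r',y)|\;\big|\;x\big]=|\psi(r)-\psi(r')| .$$
This proves the first claim, and the second follows from $v(r)\ge\max\{\psi(r)^2,\,v(0)-C|\psi(r)|\}$.

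The error $e_k=f_k-f^*$ satisfies
$$e_{k+1}=e_k-\eta_kA\Phi(e_k)-\eta_k\xi_k,\qquad\xi_k=\ell'(f_k(x_k),y_k)K_{x_k}-A\Phi(e_k).$$
The $\xi_k$ are martingale differences with $\|\xi_k\|_{\mathcal H}\lesssim1$. For $h\in\mathcal H$, the conditional variance of $\langle\xi_k,h\rangle_{\mathcal H}$ is $O(\|h\|^2)$. Using these same $\xi_k$, define $z_0=w_0=0$ and
$$z_{k+1}=z_k-\eta_kA\Phi(z_k)-\eta_k\xi_k,\qquad w_{k+1}=w_k-\eta_kAw_k-\eta_k\xi_k .$$
With $P_{i,k}=\prod_{i<l<k}(1-\eta_lA)$,
$$w_k=-\sum_{i<k}\eta_iP_{i,k}\xi_i,\qquad z_k-w_k=-\sum_{i<k}\eta_iAP_{i,k}F(z_i). \tag{10}$$

### C.2 Three Properties of Sobolev Kernels

Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $A$, with the $\varphi_j$ orthonormal in $L^2(\rho\,dx)$.

**Lemma C.1 (Spectrum).** *We have $\lambda_j\asymp j^{-\beta}$, $\mathcal K_t\asymp\mathcal K\asymp\kappa$, and $\sup_x\|e^{-uA}K_x\|^2\lesssim\kappa(u)$.*

*Proof.* The first claim follows from the min–max principle for $\|h\|^2/\|h\|_{\mathcal H}^2$, because $\rho\asymp1$. It implies
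$$\sum_j\lambda_j^qe^{-2u\lambda_j}\asymp(1+u)^{-(q-1/\beta)}\qquad\text{for each fixed }q>1/\beta. \tag{11}$$
Since $\|e^{-uA}K_x\|^2=\sum_j\lambda_j^2e^{-2u\lambda_j}\varphi_j(x)^2$, the second claim follows from (9) and (11). For the third, put $\tau=1+u$. Then
$$\sum_j\frac{\lambda_j\varphi_j(x)^2}{1+\tau\lambda_j}=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_{\mathcal H}^2+\tau\|h\|^2}\lesssim\sum_\omega\frac1{\sigma(\omega)+\tau}\lesssim\tau^{1/\beta-1}.$$
Finally, $\lambda^2e^{-2u\lambda}\lesssim\tau^{-1}\lambda/(1+\tau\lambda)$ for $0\le\lambda\le\lambda_1$. ∎

Let $\vartheta=\nu/(2m)=(1-1/\beta)/2$. For $\tau\ge1$, define
$$\|g\|_{(\tau)}=\|(1+\tau A)^{-\vartheta}g\| .$$
For an integer $W\ge1$, let $Q_W$ be the de la Vallée Poussin operator. Its Fourier multiplier lies in $[0,1]$, equals $1$ for $|\omega|_\infty\le W$, and vanishes for $|\omega|_\infty\ge2W$. Its norm on $L^\infty$ is at most $3^d$.

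**Lemma C.2 (Composition).** *If $\|g\|_\infty$ is below a sufficiently small constant, then for all $\tau\ge1$,*
$$\|F(g)\|_{(\tau)}\lesssim\|g\|_\infty\|g\|_{(\tau)} .$$

*Proof.* We use three standard estimates, valid for $\nu'>\nu>0$ (Runst and Sickel, 1996, Chapters 4–5; Bahouri et al., 2011, Chapter 2):

- $\|ch\|_{H^\nu}\lesssim\|c\|_{C^{\nu'}}\|h\|_{H^\nu}$.
- $\|h_1h_2\|_{H^\nu}\lesssim\|h_1\|_\infty\|h_2\|_{H^\nu}+\|h_2\|_\infty\|h_1\|_{H^\nu}$.
- For some integer $n=n(\nu)$, $\|\Gamma\circ h\|_{H^\nu}\lesssim\|\Gamma\|_{C^n(\mathbb R)}\|h\|_{H^\nu}$ whenever $\Gamma(0)=0$ and $h$ is real with $\|h\|_\infty\le1$.

Write $F(x,u)=uG(x,u)$, so that $G(x,0)=0$. Multiply $G$ by a smooth cutoff in $u$ and expand in a Fourier series. For $|u|\le\delta/2$, this gives
$$G(x,u)=\sum_{l\in\mathbb Z}c_l(x)\,(e^{i\pi lu/\delta}-1),$$
where $\|c_l\|_{C^{\nu'}}$ decays faster than any power of $|l|$. For small $\|h\|_\infty$, the first and third estimates give $\|G(h)\|_{H^\nu}\lesssim\|h\|_{H^\nu}$. Also $\|G(h)\|_\infty\lesssim\|h\|_\infty$, so the second estimate gives
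$$\|F(h)\|_{H^\nu}\lesssim\|h\|_\infty\|h\|_{H^\nu}. \tag{12}$$

Next, consider the two quadratic forms
$$\|g\|^2\qquad\text{and}\qquad\|(1+\tau A)^{-1/2}g\|^2=\inf_{h\in\mathcal H}\big\{\|g-h\|^2+\|h\|_{\mathcal H}^2/\tau\big\}.$$
Both change by bounded factors when $\rho$ is replaced by $1$. Since $0<\vartheta<1/2$, Hilbert-space interpolation gives the same conclusion for $\|g\|_{(\tau)}$. Hence, with $W=\lceil\tau^{1/(2m)}\rceil$,
$$\|g\|_{(\tau)}^2\asymp\sum_\omega\min\{1,\langle\omega\rangle/W\}^{2\nu}\,|\hat g(\omega)|^2 .$$
Take $h=Q_Wg$. Using $|\partial_uF|\lesssim|u|$ near zero and (12),
$$\begin{aligned}\|F(g)\|_{(\tau)}&\lesssim\|F(g)-F(h)\|+W^{-\nu}\|F(h)\|_{H^\nu}\\&\lesssim\|g\|_\infty\big(\|g-h\|+W^{-\nu}\|h\|_{H^\nu}\big)\lesssim\|g\|_\infty\|g\|_{(\tau)} .\qquad∎\end{aligned}$$

**Lemma C.3 (Smoothing in the supremum norm).** *For $i<k$,*
$$\|AP_{i,k}\|_{L^\infty\to L^\infty}\lesssim(1+t_k-t_i)^{-1}.$$

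*Proof.* **Resolvent bound.** Let $D$ be the Fourier multiplier $\sigma$, so that $A=D^{-1}\rho$. Let $\zeta\in\mathbb C$ satisfy $|\arg\zeta|\le3\pi/4$ and $\tau:=|\zeta|\gtrsim1$. Put $W=\tau^{1/(2m)}$ and $B=D+\zeta\rho$. Let $\mathcal V$ be the space with norm
$$\|h\|_{\mathcal V}^2=\sum_\omega(\sigma(\omega)+\tau)|\hat h(\omega)|^2 .$$
The sector condition gives $|\int\bar h\,Bh|\gtrsim\|h\|_{\mathcal V}^2$. By Lax–Milgram, $B^{-1}:\mathcal V'\to\mathcal V$ is uniformly bounded. Fix $x^0$, and let $g$ be $B^{-1}$ applied to the point mass at $x^0$. Then
$$\|g\|_{\mathcal V}^2\lesssim\sum_\omega(\sigma(\omega)+\tau)^{-1}\lesssim W^d/\tau .$$

For a coordinate $j$, let $b$ denote multiplication by $e^{2\pi i(x_j-x^0_j)}-1$. Define $D_0=D$ and $D_l=bD_{l-1}-D_{l-1}b$. Up to a frequency shift and a unimodular constant, $D_l$ is the multiplier given by the $l$-th difference of $\sigma$. For $l\le d<2m$ we have $\langle\omega\rangle^{2m-l}\lesssim W^{-l}(\sigma(\omega)+\tau)$. Thus $\|D_l\|_{\mathcal V\to\mathcal V'}\lesssim W^{-l}$.

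The operator $b$ commutes with $\rho$ and annihilates the point mass. Therefore, for $1\le n\le d$,
$$0=b^nBg=B\,b^ng+\sum_{l=1}^n\binom nlD_l\,b^{n-l}g .$$
Induction gives $\|b^ng\|_{\mathcal V}\lesssim W^{-n}(W^d/\tau)^{1/2}$. Use $\|h\|_{L^2}\le\tau^{-1/2}\|h\|_{\mathcal V}$ and sum over coordinates to obtain
$$\big\|(1+W\operatorname{dist}(\cdot,x^0))^d\,g\big\|_{L^2}\lesssim W^{d/2}/\tau .$$
Cauchy–Schwarz yields $\|g\|_{L^1}\lesssim1/\tau$. Since $B$ equals its transpose, $(B^{-1}h)(x^0)=\int gh$. Consequently,
$$\|\zeta A(1+\zeta A)^{-1}\|_{L^\infty\to L^\infty}=\|\zeta B^{-1}\rho\|_{L^\infty\to L^\infty}\lesssim1. \tag{13}$$

**Contour integral.** Let $\mathcal C$ be the boundary of $\{|\arg\lambda|\le\pi/4,\ |\lambda|\le\lambda_*\}$, where $\lambda_*=2(\lambda_1+\|A\|_{L^\infty\to L^\infty})$. The operator $A(\lambda-A)^{-1}$ is uniformly bounded on $L^\infty$ along $\mathcal C\setminus\{0\}$. On the rays, this is (13) with $\zeta=-1/\lambda$. On the arc, it follows from the Neumann series.

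Let $P(\lambda)=\prod_{i<l<k}(1-\eta_l\lambda)$. Cauchy's formula at each eigenvalue gives
$$AP_{i,k}=\frac1{2\pi i}\oint_{\mathcal C}P(\lambda)\,A(\lambda-A)^{-1}\,d\lambda .$$
On $\mathcal C$ we have $|1-\eta_l\lambda|^2\le1-\eta_l|\lambda|$ for large $N$. Hence $|P(\lambda)|\le e^{-|\lambda|(t_k-t_{i+1})/2}$, and integration proves the claim. ∎

### C.3 Linearization of the Noise

Write $V=V[\eta]$.

**Proposition C.4.** *There is an event $\mathcal G$ of probability at least $1-N^{-10}$ on which $\max_k\|z_k\|_\infty\lesssim\varepsilon$. Moreover,*
$$\mathbb E\big[\|z_N-w_N\|^2\,\mathbf 1_{\mathcal G}\big]\lesssim(\varepsilon L)^2V .$$

*Proof.* **Uniform smallness.** For fixed $k$ and $x$,
$$w_k(x)=-\sum_{i<k}\eta_i\langle\xi_i,P_{i,k}K_x\rangle_{\mathcal H}$$
is a martingale sum with increments $O(\bar\eta)$. Telescoping gives $\sum_{i<k}\eta_i\lambda\prod_{i<l<k}(1-\eta_l\lambda)\le1$ for $0\le\lambda\le\lambda_1$. The predictable variance is therefore at most
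$$C\sum_{i<k}\eta_i^2\|P_{i,k}K_x\|^2\le C\bar\eta K(x,x).$$
By Freedman's inequality, $|w_k(x)|\lesssim\sqrt{\bar\eta L}=\varepsilon$ except with probability $N^{-C'}$, for any prescribed $C'$.

Also $\|w_k\|_{\mathcal H}\lesssim N$, and $\mathcal H$ embeds in a Hölder space. A union bound over $k$ and a net of polynomial size gives an event $\mathcal G$ on which $\max_k\|w_k\|_\infty\lesssim\varepsilon$. By (5), (10) and Lemma C.3,
$$\|z_k-w_k\|_\infty\lesssim L\max_{i<k}\|z_i\|_\infty^2 .$$
Since $\varepsilon L\to0$, induction gives $\|z_k\|_\infty\lesssim\varepsilon$ on $\mathcal G$.

**A norm adapted to the remaining time.** Put $\tau_k=1+T-t_k$ and $\Delta_{ik}=1+t_k-t_i$. For a sequence $g=(g_k)$, define
$$\mathcal N(g)=\sum_{k<N}\frac{\eta_k}{\tau_k}\|g_k\|_{(\tau_k)} .$$
We have $(1+\tau_i\lambda)/(1+\tau_k\lambda)\le1+(t_k-t_i)\lambda$. By the spectral theorem,
$$\|AP_{i,k}g\|_{(\tau_k)}\lesssim\Delta_{ik}^{-1}\|g\|_{(\tau_i)} .$$
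Thus (10) and Lemma C.2 give, on $\mathcal G$,
$$\|z_k-w_k\|_{(\tau_k)}\lesssim\varepsilon\sum_{i<k}\frac{\eta_i}{\Delta_{ik}}\|z_i\|_{(\tau_i)}. \tag{14}$$
Because $\tau_k+\Delta_{ik}=\tau_i+1$,
$$\sum_{i<k<N}\frac{\eta_k}{\tau_k\Delta_{ik}}=\frac1{\tau_i+1}\sum_{i<k<N}\eta_k\Big(\frac1{\tau_k}+\frac1{\Delta_{ik}}\Big)\lesssim\frac L{\tau_i}. \tag{15}$$
Summing (14) gives $\mathcal N(z-w)\lesssim\varepsilon L\,\mathcal N(z)$, and so $\mathcal N(z)\lesssim\mathcal N(w)$. Now take $k=N$ in (14), where $\tau_N=1$ and $\Delta_{iN}=\tau_i$:
$$\|z_N-w_N\|\lesssim\varepsilon\,\mathcal N(w)\qquad\text{on }\mathcal G. \tag{16}$$

**Size of the linear process.** Orthogonality of martingale differences gives
$$\mathbb E\|w_k\|_{(\tau_k)}^2\lesssim\sum_{i<k}\eta_i^2\sum_j\lambda_j^2e^{-2\lambda_j(t_k-t_i)}(1+\tau_k\lambda_j)^{-(1-1/\beta)} .$$
Apply (11) with $q=2$ and with $q=1+1/\beta$. The inner sum is at most
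$$C\Delta_{ik}^{-1}\max\{\Delta_{ik},\tau_k\}^{-(1-1/\beta)}\lesssim\Delta_{ik}^{-1}\tau_i^{-(1-1/\beta)} .$$
By Cauchy–Schwarz, (15) and Lemma C.1,
$$\mathbb E\,\mathcal N(w)^2\lesssim L\sum_k\frac{\eta_k}{\tau_k}\mathbb E\|w_k\|_{(\tau_k)}^2\lesssim L^2\sum_i\eta_i^2\tau_i^{-(2-1/\beta)}\lesssim L^2V .$$
Together with (16), this completes the proof. ∎

### C.4 The Signal

**Proposition C.5.** *We have $S(t)\lesssim(1+t)^{-s}$. On $\mathcal G$, the process $r_k=e_k-z_k$ satisfies, for all $k\le N$,*
$$|R(r_k)-S(t_k)|+\|\Phi(r_k)-\Phi(\bar e_{t_k})\|^2\le o_N(1)\,(1+t_k)^{-s}.$$

*Proof.* The argument is pathwise. By (6),
$$r_{k+1}=r_k-\eta_kA(\Phi(r_k)+q_k),\qquad r_0=-f^*,\qquad|q_k|\lesssim\varepsilon[r_k].$$
Interpolate linearly in intrinsic time. On $[t_k,t_{k+1}]$ we have $\|r(t)-r_k\|_\infty\lesssim\bar\eta\|[r_k]\|$, because $\|Ag\|_\infty\lesssim\|g\|$. In particular, $\|[r_k]\|\lesssim\|[r(t)]\|$. Hence
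$$\dot r=-A(\Phi(r)+q),\qquad|q|\lesssim\varepsilon\big([r]+\|[r]\|\big)\ \text{ pointwise}. \tag{17}$$
The flow $\bar e_t$ is the case $q=0$. Every bound below also applies to it, for all $t\ge0$.

For $0\le b\lesssim1$ we have $b|u|\lesssim b^2+\chi(u)$. Thus (5) gives
$$|\langle q,g\rangle|\lesssim\varepsilon\,(R(r)+R(g)). \tag{18}$$
By convexity, for each fixed $g\in-f^*+\mathcal H$,
$$\frac12\frac d{dt}\|r-g\|_{\mathcal H}^2\le(1+C\varepsilon)R(g)-(1-C\varepsilon)R(r). \tag{19}$$

**Step 1: Averaged risk.** Let $s_1=\min(s,1)$ and $t\ge1$. If $s<1$, let $h$ be the Fourier truncation of $f^*$ at frequency $t^{1/(2m)}$. Otherwise let $h=f^*$. In both cases,
$$\|h-f^*\|^2\lesssim t^{-s_1},\qquad\|h\|_{\mathcal H}^2\lesssim t^{1-s_1}.$$
Taking $g=h-f^*$ in (19) gives
$$\int_0^tR(r)\lesssim(1+t)^{1-s_1}. \tag{20}$$
This also holds for $t<1$, since (17) implies $|\frac d{dt}R(r)|\lesssim R(r)$. Monotonicity of $\Phi$, (18) and (20) then give
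$$\|r(t)-\bar e_t\|_{\mathcal H}^2\lesssim\varepsilon\int_0^t\big(R(r)+S\big)\lesssim\varepsilon(1+t)^{1-s_1}. \tag{21}$$

**Step 2: From averages to endpoints.** Fix $t$ and let $I(u)=\int_{t-u}^tR(r)$. Integrate (19) over $[t-u,t]$ with $g=r(t-u)$. The result is
$$uI'(u)\ge(1-C\varepsilon)I(u),$$
so $u^{-(1-C\varepsilon)}I(u)$ is nondecreasing. For $u\le\varepsilon$, the bound $|\frac d{dt}R(r)|\lesssim R(r)$ gives $R(r(t))\le(1+C\varepsilon)I(u)/u$. Since $(N/\varepsilon)^{C\varepsilon}=1+O(\varepsilon L)$, we conclude that
$$R(r(t))\le(1+C\varepsilon L)\,\frac1u\int_{t-u}^tR(r)\qquad(0<u\le t\le T). \tag{22}$$
For $\bar e$, this holds at all times with factor $1$, because $S$ is nonincreasing.

**Step 3: Bounds at the source exponent.** We claim that for some fixed $c\in(0,1/4]$,
$$R(r(t))+S(t)\lesssim(1+t)^{-s},\qquad\|r(t)-\bar e_t\|_{\mathcal H}^2\lesssim\varepsilon^{2c}(1+t)^{1-s}. \tag{23}$$
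For $s\le1$, this follows from (20)–(22).

Let $1<s<2$, $\alpha=(s-1)/2$ and $n(t)=\|r(t)\|_{\mathcal H}$. By (19) with $g=0$, the function $n$ is nonincreasing. Hence $\|r\|_\infty\lesssim n\lesssim1$, $R(r)\asymp\|r\|^2$, and
$$\int_{t'}^{t''}\|r\|^2\lesssim n(t')^2-n(t'')^2. \tag{24}$$
Write (17) as $\dot r=-Ar-Ab$, where $b=F(r)+q$ and $\|b\|\lesssim(n+\varepsilon)\|r\|$.

Splitting $f^*$ at frequency $(1+t)^{1/(2m)}$ gives $f^*=Ag+h$, with $\|g\|^2\lesssim(1+t)^{2-s}$ and $\|h\|_{\mathcal H}^2\lesssim(1+t)^{1-s}$. Therefore
$$\|e^{-tA}f^*\|_{\mathcal H}\lesssim(1+t)^{-\alpha}.$$
For $t'<t''\le t$, Cauchy–Schwarz in each eigendirection gives
$$\Big\|\int_{t'}^{t''}e^{-(t-u)A}Ab(u)\,du\Big\|_{\mathcal H}^2\lesssim\frac{t''-t'}{t-t'}\int_{t'}^{t''}\|b\|^2 .$$

Let $\theta_j=2^j-1$. For $\theta_j\le T$, put $n_j=n(\theta_j)$ and $d_j=(n_j^2-n(\min\{\theta_{j+1},T\})^2)^{1/2}$. For $\theta_{J-1}<t\le\min\{\theta_J,T\}$, Duhamel's formula and (24) give
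$$\|r(t)+e^{-tA}f^*\|_{\mathcal H}\lesssim\sum_{j<J}2^{-(J-j)/2}(n_j+\varepsilon)d_j. \tag{25}$$
Since $d_j\le n_j$, it follows that
$$2^{\alpha J}n_J\le C+B_J\max_{j<J}2^{\alpha j}n_j,\qquad B_J=C\varepsilon+C\sum_{j<J}2^{-(J-j)(1/2-\alpha)}d_j .$$
We have $\sum_jd_j^2\lesssim1$ and $\alpha<1/2$. By Young's convolution inequality, the $B_J$ are bounded, and only a bounded number of them exceed $1/2$. Induction therefore gives $n_j\lesssim2^{-\alpha j}$.

The first bound in (23) now follows from (22) and (24) on $[t/2,t]$. Next, insert $d_j\le n_j\lesssim2^{-\alpha j}$ into (25), for both $r$ and $\bar e$. For some $c'>0$,
$$\|r(t)-\bar e_t\|_{\mathcal H}\lesssim(1+t)^{-\alpha}\big((1+t)^{-c'}+\varepsilon\big).$$
Use this when $1+t\ge\varepsilon^{-1/2}$, and use (21) otherwise. This proves (23).

**Step 4: The leading constant.** Along a convex gradient flow, $\|A\Phi(\bar e_t)\|_{\mathcal H}^2=-S'(t)$ is nonincreasing. Thus $-S'(t)\lesssim(1+t)^{-1-s}$, and (23) gives
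$$|\langle\Phi(\bar e_t),r(t)-\bar e_t\rangle|\lesssim\varepsilon^c(1+t)^{-s}. \tag{26}$$
By convexity, $R(r(t))\ge S(t)-C\varepsilon^c(1+t)^{-s}$.

For the reverse bound, let $t\ge1$ and $u=\varepsilon^ct$. Integrate (19) over $[t-u,t]$ with $g=\bar e_{t-u}$, and apply (22):
$$R(r(t))\le(1+C\varepsilon L)S(t-u)+\frac{C\varepsilon^{2c}t^{1-s}}u\le S(t)+o_N(1)\,t^{-s}.$$
For $t<1$, use (23) and the Lipschitz continuity of $R$ in the $\mathcal H$-norm. Finally, (8) and (26) give the stated bound on $\Phi(r)-\Phi(\bar e)$. ∎

### C.5 Completing the Proof

**Proof of (3).** The first two statements are in Proposition C.5 and Lemma C.1. By (9) and the uniform bound in Lemma C.1,
$$|\mathcal K_t(u)-\mathcal K(u)|\lesssim\kappa(u)\|\Phi(\bar e_t)\|\lesssim\kappa(u)\sqrt{S(t)},$$
which gives the third.

**The variance.** Orthogonality gives
$$\mathbb E\|w_N\|^2=\sum_k\eta_k^2\,\mathbb E\Big[\int v(x,e_k(x))\|P_{k,N}K_x\|^2p(x)\,dx-\|P_{k,N}A\Phi(e_k)\|^2\Big]. \tag{27}$$
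Put $u=T-t_k$. We estimate the $k$-th term in three steps.

- On the spectrum of $A$, $\big|\prod_{k<l<N}(1-\eta_l\lambda)^2-e^{-2u\lambda}\big|\lesssim\bar\eta e^{-u\lambda}$. Replacing $P_{k,N}$ by $e^{-uA}$ in the integral therefore costs $O(\bar\eta\kappa(u))$.
- Propositions C.4 and C.5 give $\mathbb E\|\Phi(e_k)-\Phi(\bar e_{t_k})\|^2=o_N(1)$. By (9) and Lemma C.1, replacing $e_k$ by $\bar e_{t_k}$ in the integral costs $o_N(1)\kappa(u)$.
- The subtracted term has expectation at most $C(1+u)^{-2}\big((1+t_k)^{-s}+o_N(1)\big)$. This is at most $C\kappa(u)\big((1+T)^{-c}+o_N(1)\big)$, with $c=\min\{s,1/\beta\}$.

If $1+T\ge L$, then $(1+T)^{-c}=o_N(1)$. Otherwise, integrability of $\kappa$ gives $V\lesssim\bar\eta\le L^{-2}(1+T)^{-s}$. In either case, with $Z=(1+T)^{-s}+V$,
$$\tfrac12\mathbb E\|w_N\|^2=V+o_N(1)Z. \tag{28}$$

**The risk.** On $\mathcal G$, estimate (7) gives
$$R(e_N)=R(r_N)+\langle\Phi(r_N),z_N\rangle+\tfrac12\|z_N\|^2+O(\varepsilon)\big(\|z_N\|^2+R(r_N)\big).$$
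By Propositions C.4 and C.5 and Cauchy–Schwarz,
$$\mathbb E[R(e_N)\mathbf 1_{\mathcal G}]=\mathbb E\Big[\Big(S(T)+\langle\Phi(\bar e_T),w_N\rangle+\tfrac12\|w_N\|^2\Big)\mathbf 1_{\mathcal G}\Big]+o_N(1)Z .$$
Both integrands are $O(N^2)$ deterministically. Removing the indicators costs $O(N^{-8})=o_N(1)Z$. Since $\mathbb Ew_N=0$, (28) proves (2).

**Sharp source condition.** Let $g=f^*-Q_Wf^*$, with $W=\lceil(C_0(1+t))^{1/(2m)}\rceil$. Then $\|g\|_\infty\lesssim1$ and
$$\int f^*g\,dx\ge\|g\|_{L^2}^2\gtrsim W^{-2sm}.$$
The function $g$ has no frequencies with $|\omega|_\infty\le W$, and $\bar f_t=-A\int_0^t\Phi(\bar e_u)\,du$. Hence
$$\Big|\int\bar f_t\,g\,dx\Big|\lesssim W^{-2m}\|g\|_{L^2}\int_0^t\sqrt S\lesssim C_0^{-1}(1+t)^{-s/2}\|g\|_{L^2}.$$
Since $s<2$, this is at most $\frac12\|g\|_{L^2}^2$ for a large constant $C_0$. Thus $\int|\bar e_tg|\ge\frac12\|g\|_{L^2}^2$. The pointwise bound $|\bar e_tg|\le\frac14g^2+C\chi(\bar e_t)$ now gives
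$$S(t)\gtrsim\|g\|_{L^2}^2\gtrsim(1+t)^{-s}.\qquad∎$$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Both schedules are admissible for large $N$. With $x=1-k/N$, we have $T\asymp\eta_0N$ and $T-t_k\gtrsim Tx^{\gamma+1}$. By (3),
$$\eta_k^2\,\mathcal K_{t_k}(T-t_k)\lesssim T^{1/\beta}N^{-2}x^{(\gamma+1)/\beta-2}. \tag{29}$$
The exponent of $x$ exceeds $-1$, so $V\lesssim T^{1/\beta}/N$. Theorem 3.1 gives
$$\mathbb E\,\mathcal E(f_N)\lesssim T^{-s}+T^{1/\beta}/N .$$
Substituting the two choices of $\eta_0$ proves the theorem. ∎

For comparison with the minimax rate, recall that the classical lower bound uses sums of disjoint smooth bumps of width $h$ and height $h^{sm}$. These functions are uniformly bounded in $H^{sm}$ and in $C^{\nu'}$ for $\nu<\nu'<sm$. They therefore satisfy our assumptions on easy tasks. Clipping an estimator to a fixed interval containing their ranges cannot increase its excess risk. After clipping, (5) makes the excess risk comparable to the squared $L^2$ error.

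### D.2 Proof of Theorem 4.2

By Theorem 3.1, $S(T)\asymp T^{-s}$ and $\Lambda(T)^2\asymp T^{1/\beta}$ for $T\ge1$. The minimum in (4) is therefore of order $N^{-s\beta/(s\beta+1)}$, and every minimizer satisfies $T_N\asymp N^{\beta/(1+s\beta)}$.

**Lower bound.** Schedules with $T\le L$ have risk $\gtrsim L^{-s}$ and can be discarded. For the others, Cauchy–Schwarz gives
$$NV\ge\Big(\sum_k\eta_k\sqrt{\mathcal K_{t_k}(T-t_k)}\Big)^2 .$$
Since $|\mathcal K'|\le2\lambda_1\mathcal K$, the function $\mathcal K$ varies by a factor $1+O(\bar\eta)$ over one step. Also,
$$\int_0^T(1+t)^{-s/2}\sqrt{\kappa(T-t)}\,dt\lesssim T^{-s/2}\Lambda(T).$$
By (3), the sum is $(1+o_N(1))\Lambda(T)$. Theorem 3.1 gives the lower bound in (4).

**Upper bound.** Take $T=T_N$, and define $t_k$ by $\Lambda(T-t_k)=(1-k/N)\Lambda(T)$. Since $\mathcal K$ decreases,
$$\eta_k\sqrt{\mathcal K(T-t_k)}\le\Lambda(T)/N .$$
In particular $\eta_k\lesssim T/N$, so the schedule is admissible. Concavity of $\Lambda$ gives $t_k\ge kT/N$. By (3),
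$$V\le\frac{\Lambda(T)^2}{N^2}\sum_k\big(1+C(1+kT/N)^{-s/2}\big)=(1+o_N(1))\frac{\Lambda(T)^2}N .$$
This proves (4).

**Asymptotics of the forgetting kernel.** For a positive continuous weight $\varrho$, let $A_\varrho=D^{-1}\varrho$. Weyl's law states that
$$\#\{j:\lambda_j(A_\varrho)\ge1/\tau\}\sim c_0\,\tau^{1/\beta}\int\varrho^{1/\beta}\,dx\qquad(\tau\to\infty),$$
with $c_0>0$ independent of $\varrho$. For smooth $\varrho$ and $\sigma\propto\langle\omega\rangle^{2m}$, see Hörmander (1968). The min–max principle extends it to continuous weights and asymptotically equal symbols.

Hence, for small $|h|$ and $\varrho_h=\rho+h\,v(\cdot,0)p$,
$$\tau^{-1/\beta}\log\det(1+\tau A_{\varrho_h})\longrightarrow c_1\int\varrho_h^{1/\beta}\,dx .$$
As an operator on $\mathcal H$, $A_\varrho$ is linear in $\varrho$, so the left side is concave in $h$. The limit is differentiable, so the derivatives at $h=0$ converge. With $m_j=\int\varphi_j^2\,v(\cdot,0)\,p\,dx$, this means
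$$\sum_jm_j\frac{\tau\lambda_j}{1+\tau\lambda_j}\sim c_2\tau^{1/\beta},\qquad c_2>0 .$$
Karamata's Tauberian theorem for Stieltjes transforms (Bingham et al., 1987, §1.7) gives $\sum_{\lambda_j\ge1/\tau}m_j\sim c_3\tau^{1/\beta}$. Integration by parts then yields
$$\mathcal K(u)=\tfrac12\sum_jm_j\lambda_j^2e^{-2u\lambda_j}\sim c_*u^{-(2-1/\beta)},\qquad\Lambda(T)^2\sim4\beta^2c_*T^{1/\beta}.$$

**Power decay.** Take $\gamma>\beta-1$ and total time $T_N$. Riemann summation, with (29) controlling the endpoint, gives
$$V\sim c_*\frac{T_N^{1/\beta}}N(\gamma+1)^2\int_0^1x^{(\gamma+1)/\beta-2}dx=c_*\frac{T_N^{1/\beta}}N\cdot\frac{\beta(\gamma+1)^2}{\gamma+1-\beta}.$$
At $\gamma=2\beta-1$, the last factor equals $4\beta^2$. Thus $V\sim\Lambda(T_N)^2/N$, and the schedule attains (4). ∎

## E Proof of Theorem 5.1

### E.1 Upper Bound

Define $A$, $\Phi$ and $w$ as before, with $\rho\,dx$ replaced by $a$ times the input distribution. Estimates (5) and (6) still hold, and the eigenvalues of $A$ are $O(j^{-\beta})$. Since $\lambda^2e^{-2u\lambda}\lesssim\min\{\lambda^2,(1+u)^{-2}\}$, the calculation in (29) gives
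$$\mathbb E\|w_N\|^2\lesssim T^{1/\beta}/N .$$

Here $\eta_0\asymp T/N$ is polynomially small. Let $\tilde w_k$ be $w_k$ clipped at level $\varepsilon_1=C\sqrt{\eta_0L}\le\varepsilon$. The pointwise Freedman bound in Proposition C.4 uses only boundedness of the kernel. For large $C$, it gives $\mathbb E\|w_k-\tilde w_k\|^2\lesssim N^{-10}$. Define
$$\tilde r_{k+1}=\tilde r_k-\eta_kA\big(\Phi(\tilde r_k+\tilde w_k)-\tilde w_k\big),\qquad\tilde r_0=-f^* .$$
The process $e_k-w_k$ obeys the same recursion with $w_k$ in place of $\tilde w_k$. Small gradient steps on a smooth convex function are nonexpansive, so
$$\mathbb E\|e_N-w_N-\tilde r_N\|_{\mathcal H}\lesssim\sum_k\eta_k\,\mathbb E\|w_k-\tilde w_k\|\lesssim N^{-4}.$$

Put $b=\varepsilon_1^2/\varepsilon\le1$. By (5) and (6), the interpolation of $\tilde r$ satisfies the equation in (17) with
$$|q|\lesssim\varepsilon\big([\tilde r]+\|[\tilde r]\|+b\big).$$
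Thus (18), (19) and the derivative bound $|\frac d{dt}R|\lesssim R$ hold with $R+b^2$ in place of $R$. So does their consequence (22).

Let $h$ be the spectral truncation of $f^*$ to $\mu_j\ge1/T$. Since $s\le1$, it satisfies $\|h-f^*\|^2\lesssim T^{-s}$ and $\|h\|_{\mathcal H}^2\le T^{1-s}$. Use $g=h-f^*$ in (19), followed by (22) with $u=T$. This gives $R(\tilde r_N)\lesssim T^{-s}+b^2$.

Finally, $\chi(u+u')\lesssim\chi(u)+\chi(u')$ and $b^2\asymp(T/N)^2L^5$. Hence
$$\mathbb E\,\mathcal E(f_N)\lesssim T^{-s}+T^{1/\beta}/N+(T/N)^2L^5 .$$
The stated choice of $T$ proves part 1. ∎

### E.2 Lower Bound

**The problem.** Let $x$ be uniform on $\{-1,1\}$ and $\ell(u,y)=|u-y|$. Put
$$\lambda=\frac1{7(1+T)},\qquad K(x,x')=1+\lambda xx',\qquad f^*(x)=\lambda^{s/2}x .$$
The eigenvalues are $1$ and $\lambda$, so the source and capacity conditions hold. Give the noise $y-f^*(x)$ the conditional distribution function $(1+\psi(x,\cdot))/2$, where
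$$\psi(x,u)=\tfrac14\tanh u+\tfrac x{16}\tanh^2u\qquad(|u|\le2+2T).$$
Spread the remaining mass outside this interval with density at most $1$. The loss assumptions hold with universal constants, and the SGD errors never leave the interval.

Write $e_k(x)=U_k+xW_k$, so that $U_0=0$ and $W_0=-\lambda^{s/2}$. With $\epsilon_k=\operatorname{sign}(f_k(x_k)-y_k)$,
$$U_{k+1}=U_k-\eta_k\epsilon_k,\qquad W_{k+1}=W_k-\eta_k\lambda x_k\epsilon_k .$$
Let $h_k=\min\{|U_k|+|W_k|,1\}$.

**The slow coordinate accumulates a one-sided drift.** We can write $W_k=W_0-D_k-M_k-E_k$, where $M$ is a martingale starting at zero, $|E_k|\le\lambda\sum_{i<k}\eta_i|W_i|$, and
$$D_k=\frac\lambda{32}\sum_{i<k}\eta_i\big(\tanh^2(U_i+W_i)+\tanh^2(U_i-W_i)\big)\gtrsim\lambda\sum_{i<k}\eta_ih_i^2 .$$
Let $b=|W_0|+\mathbb ED_N$ and $B=b+\mathbb E|M_N|$. Since $\lambda T\le1/7$, we have $\max_k\mathbb E|W_k|\le7B/6$ and $\mathbb E|E_N|\le B/6$. Also,
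$$\mathbb E|W_0-D_N-M_N|\ge\max\{b,\ \mathbb E|M_N|-b\}\ge B/3 .$$
Therefore
$$\mathbb E|W_N|\ge\frac B6\gtrsim\lambda^{s/2}+\lambda\sum_k\eta_k\,\mathbb Eh_k^2. \tag{30}$$

**The fast coordinate must fluctuate.** Assume $T\ge1$, since otherwise (30) already gives a constant lower bound. Let $\theta=\min\{T/N,1\}$ and $Y=\sum_k\eta_k\mathbb Eh_k$. Let $J$ be the convex $C^1$ function that equals $u^2$ for $|u|\le2\sqrt\theta$ and is affine on each side of this interval.

We have $|J'|\le4\sqrt\theta$, and the conditional mean of $\epsilon_k$ is at most $h_k/2$ in absolute value. If $|u|<\sqrt\theta$, then
$$\tfrac12\big(J(u+\eta)+J(u-\eta)\big)-J(u)\ge\eta\min\{\eta,\sqrt\theta\}.$$
For other $u$, the left side is nonnegative. Consequently,
$$\mathbb EJ(U_{k+1})-\mathbb EJ(U_k)\ge\eta_k\min\{\eta_k,\sqrt\theta\}\,\mathbb P(h_k<\sqrt\theta)-2\sqrt\theta\,\eta_k\mathbb Eh_k .$$
Steps with $\eta_k\ge\theta/2$ carry at least half of the intrinsic time. Summing and using Markov's inequality,
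$$4\sqrt\theta\,\mathbb E|U_N|\ge\frac\theta2\Big(\frac T2-\frac Y{\sqrt\theta}\Big)-2\sqrt\theta\,Y .$$
Hence either $\mathbb E|U_N|\gtrsim\sqrt\theta\,T\ge\theta$, or $Y\gtrsim\sqrt\theta\,T$. In the second case, Jensen's inequality gives $\sum_k\eta_k\mathbb Eh_k^2\gtrsim\theta T$. By (30), in both cases,
$$\mathbb E\big(|U_N|+|W_N|\big)\gtrsim(1+T)^{-s/2}+\theta .$$

**Conclusion.** By (5), $\mathcal E(f_N)\gtrsim\chi(|U_N|+|W_N|)$. The function $\chi$ is comparable to a convex Huber function, so Jensen's inequality gives
$$\mathbb E\,\mathcal E(f_N)\gtrsim(1+T)^{-s}+\min\{T/N,1\}^2\gtrsim N^{-2s/(s+2)} .\qquad∎$$
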